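# On the bias of the Kolmogorov test

Claude

*Autonomous unpublished manuscript*

**Keywords:** Kolmogorov test, unbiasedness, uniform consistency, goodness of fit.

**Abstract.** We find, up to $O(1/n)$, the largest amount by which the power of the Kolmogorov test can fall below its level. The main term has order $n^{-1/2}$ and depends on the fractional part of $2nd_n$, where $d_n$ is the critical value. We also find the distance from the hypothesis, measured on an interior interval, beyond which the power exceeds the level. Its order is $n^{-2/3}$ for typical critical values and $n^{-5/6}$ if $2nd_n$ is an integer. Alternatives are described either by distribution functions or by densities.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are independent, with common c.d.f. $F$ from the class $\Im$ of all distribution functions on $[0,1]$. We test
$$\mathbb H_0:\ F=F_0,\qquad F_0(x)=x .$$
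Put $T(F)=\sup_{0\le x\le1}|F(x)-x|$ and let $\hat F_n$ be the empirical c.d.f. The Kolmogorov test $K_n$ rejects if $T(\hat F_n)\ge d_n$.

For fixed $0<e_1<e_2<1$ put
$$T_e(F)=\sup_{e_1\le x\le e_2}|F(x)-x|,\qquad \Upsilon_n(a)=\{F\in\Im:\ \sqrt n\,T_e(F)>a\}.$$
Ermakov [5, Theorem 3.3] considered such sets with fixed $a>0$ and an additional compactness restriction on the densities. He showed that the minimal power over them stays above the level as $n\to\infty$. Some separation from $F_0$ is needed: Massey [15] showed, by changing $F_0$ near the endpoints, that the test is biased.

Further examples of bias, for one and for two samples, are given in [2, 8, 13]. Frey [7] constructed unbiased goodness of fit tests. The limiting power function was studied in [9, 16]; along a fixed regular direction it exceeds the level by a quantity of order $a^2$. For continuous $F$, Anderson's inequality [1] and strong approximation [11] bound the bias by $O(n^{-1/2}\log n)$. We know of no earlier answers to the following questions.

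*i. How far below the level can the power be?*

Let $\mathcal K$ be Kolmogorov's limit distribution function and put
$$\delta_n=\lceil 2nd_n\rceil-2nd_n\in[0,1).$$
By Theorem 3.1 the answer is
$$\frac{\delta_n\,\mathcal K'(\sqrt n d_n)}{2\sqrt n}+O(n^{-1}).$$
At level $0.05$ the main term is about $0.136\,\delta_n n^{-1/2}$. It is attained by a density of period $1/n$, whose effect is to round $2nd_n$ up to an integer.

*ii. How fast may $a=a_n$ tend to zero if the power is to exceed the level on all of $\Upsilon_n(a_n)$?*

Theorem 3.2 shows, with no smoothness or compactness assumption, that the least gain of power on $\Upsilon_n(a)$ has order $a^3$. The estimate is accurate to $O(1/n)$, which is finer than the bias itself. It follows that the critical distance $T_e(F)$ has order
$$n^{-2/3}(\delta_n+n^{-1/2})^{1/3}.$$

*iii. What remains of the bias if the densities are close to one or smooth?*

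Theorem 4.1 gives the main term for balls in $\mathbb L_\infty$. Theorem 4.2 treats balls in $\mathbb B^s_{\infty\infty}$, $0<s<1$, which are the maxisets of [5]. For typical critical values the periodic effect dominates if $s<1/2$, whereas the bias is $O(1/n)$ if $s\ge1/2$.

The proofs use log-concavity and total positivity of band probabilities. Concavity of this kind was applied to confidence bands by Frey [6]. Identity (5.13) is a version of the Weierstrass method of fields; see [3] for that method in nonlocal problems. The generating functions in Lemma 5.2 are of the type used by Durbin [4].

Section 2 contains definitions. Sections 3 and 4 state the results for distribution functions and for densities. The proofs are in the Appendix.

Positive constants $c,C$ may change from line to line. They depend only on the limiting level and on fixed parameters such as $e_1,e_2$. We write $a_n\asymp b_n$ if $cb_n\le a_n\le Cb_n$. All estimates are asserted for sufficiently large $n$.

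## 2. Main definitions

Let $\alpha(K_n)$ be the type I error probability and $\beta(K_n,F)$ the probability of acceptance under $F$. We assume throughout that $\alpha(K_n)\to\alpha\in(0,1)$. Equivalently, $\sqrt n d_n\to c_\alpha$, where
$$\mathcal K(c_\alpha)=1-\alpha,\qquad \mathcal K(x)=\sum_{j\in\mathbb Z}(-1)^je^{-2j^2x^2}=\prod_{j\ge1}\tanh(jx^2).$$
The product formula shows that $\mathcal K'>0$. Put
$$q_n=\frac{\mathcal K'(\sqrt n d_n)}{2\sqrt n}\asymp n^{-1/2},\qquad \Pi_n(M)=\mathbf P_{F_0}\Big(T(\hat F_n)<\frac M{2n}\Big).$$
Thus $1-\alpha(K_n)=\Pi_n(2nd_n)$.

For $\Upsilon\subset\Im$ let $\beta(K_n,\Upsilon)=\sup_{F\in\Upsilon}\beta(K_n,F)$. The *bias on $\Upsilon$* is the level minus the minimal power:
$$\Delta(K_n,\Upsilon)=\beta(K_n,\Upsilon)-(1-\alpha(K_n)).$$
The $\alpha$-uniform consistency of [5] means that $\limsup_n\Delta(K_n,\Upsilon_n)<0$. The *radius of bias* is
$$\mathcal R_n=\sup\{T_e(F):\ F\in\Im,\ \beta(K_n,F)\ge1-\alpha(K_n)\}.$$

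## 3. Bias for alternatives defined in terms of distribution functions

**Theorem 3.1.** *We have*
$$\frac cn\le\beta(K_n,\Im)-\Pi_n(\lceil2nd_n\rceil)\le\frac Cn .$$
*Consequently*
$$\Delta(K_n,\Im)=\delta_nq_n+O(n^{-1}),\qquad \Delta(K_n,\Im)\asymp\delta_nn^{-1/2}+n^{-1}.$$

**Theorem 3.2.** *Uniformly in $0\le a\le1$,*
$$\frac cn-Ca^3\le\beta(K_n,\Upsilon_n(a))-\Pi_n(\lceil2nd_n\rceil)\le\frac Cn-ca^3 .$$

**Theorem 3.3.** *The radius of bias satisfies*
$$\mathcal R_n\asymp n^{-2/3}\big(\delta_n+n^{-1/2}\big)^{1/3}.$$

The lower bounds are obtained with absolutely continuous alternatives. We do not identify the best constants in the terms $1/n$ and $a^3$.

**Remark 3.1.** For $d_n=c_\alpha n^{-1/2}$ the sequence $\delta_n$ is equidistributed in $[0,1]$, by Fejér's theorem. The same holds for tests of exact level $\alpha$. Indeed, the classical expansion $\Pi_n(2x\sqrt n)=\mathcal K(x)+\mathcal K'(x)/(6\sqrt n)+O(1/n)$ (see [17]) gives $2nd_n=2c_\alpha\sqrt n-1/3+o(1)$. In both cases the limit points of $\sqrt n\,\Delta(K_n,\Im)$ fill the interval $[0,\mathcal K'(c_\alpha)/2]$.

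## 4. Bias for alternatives defined in terms of densities

In this section $F$ has density $1+f$. The arithmetic term comes from an exact identity.

**Proposition 4.1.** *Let $g$ be continuous, odd and $1/n$-periodic, and let $F(x)=x+g(x)$ be nondecreasing. Then*
$$\beta(K_n,F)=\Pi_n\big(2nd_n+2ng(d_n)\big).$$

Let $\Psi(\rho)$ be the set of distributions with $\|f\|_\infty\le\rho$.

**Theorem 4.1.** *Put $w=\min\{\delta_n,\ \rho\delta_n,\ \rho(1-\delta_n)\}$. Uniformly in $\rho>0$,*
$$0\le\beta(K_n,\Psi(\rho))-\Pi_n(2nd_n+w)\le C/n .$$
*In particular, for $0\le r\le1/2$,*
$$\Delta(K_n,\Psi(n^{-r}))=n^{-r}q_n\operatorname{dist}(2nd_n,\mathbb Z)+O(n^{-1}).$$

For $0<s<1$ the space $\mathbb B^s_{\infty\infty}$ is the Hölder space. Let $\Psi^s(P_0)$ be the set of distributions with $|f(x)-f(y)|\le P_0|x-y|^s$.

**Theorem 4.2.** *For fixed $0<s<1$ and $P_0>0$,*
$$c\,\delta_n(1-\delta_n)n^{-1/2-s}\le\Delta(K_n,\Psi^s(P_0))\le C\delta_n(1-\delta_n)n^{-1/2-s}+Cn^{-1}.$$

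## 5. Appendix

Let $S_k=\sum_{i\le k}(E_i-1)$, where the $E_i$ are independent standard exponential variables. Let $\varphi_k$ be the density of $S_k$, so that $\varphi_k\le Ck^{-1/2}$. For vectors, $\|\cdot\|$ is the maximum norm, $\wedge$ and $\vee$ act coordinatewise, and $\mathbf 1=(1,\dots,1)$.

We use four known facts.

- Marginals of a log-concave function are log-concave (Prékopa [18]).
- If nonnegative functions on $\mathbb R^n$ satisfy $f_1(z)f_2(z')\le f_3(z\vee z')f_4(z\wedge z')$, then $\int f_1\int f_2\le\int f_3\int f_4$ (Karlin and Rinott [10]).
- The DKW inequality: $\mathbf P_F(\sup|\hat F_n-F|>x)\le2e^{-2nx^2}$ (see [14]).
- The gambler's ruin bound [12, Section 5.1]: for either sign and $y\ge0$,
$$\mathbf P(\pm S_i>-y,\ 1\le i\le k)\le C(1+y)k^{-1/2}.\tag{5.1}$$

### 5.1. Band probabilities

Write $d=d_n$, $\delta=\delta_n$ and $\bar m=\lceil2nd\rceil-1$. Put $x_k=k/n-d$ and $y_k=(k-1)/n+d$. The two grids interlace:
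$$y_i=x_{i+\bar m}-\delta/n=x_{i+\bar m-1}+(1-\delta)/n.\tag{5.2}$$
The test accepts if and only if $x_i<X_{(i)}<y_i$ for all $i$. If $U_1<\dots<U_n$ are uniform order statistics, then
$$\beta(K_n,F)=\mathbf P\big(F(x_i)<U_i<F(y_i-),\ 1\le i\le n\big).\tag{5.3}$$
Here $F$ may be extended to any nondecreasing function on $\mathbb R$ that is nonpositive on $(-\infty,0)$. Proposition 4.1 follows, since $g(x_i)=-g(d)$ and $g(y_i)=g(d)$.

Fix $M\in[2nd,2nd+1]$ and $m\in\{\bar m-1,\bar m\}$. All estimates below are uniform in this choice, and $M\asymp\sqrt n$. Put
$$L=M-1,\qquad Z_i=nU_i-i+M/2 .$$
The sequence $Z_i$ has the law of $M/2+S_i$ conditioned on $S_{n+1}=-1$. Denote
$$\gamma_n=\varphi_{n+1}(-1)=(2\pi n)^{-1/2}(1+O(1/n)).$$

For $u=(u^-,u^+)\in\mathbb R^{2n}$ define
$$Q(u)=\mathbf P(u_i^-<Z_i<L+u_i^+,\ 1\le i\le n),\qquad\Phi=\log Q,$$
and write $\partial_i^\pm$ for the derivative in $u_i^\pm$. Note that $Q(-b\mathbf 1,b\mathbf 1)=\Pi_n(M+2b)$. For $v\in\mathbb R^{n+m}$ put
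$$u_m[v]=\big((v_i)_{i\le n},(v_{i+m})_{i\le n}\big),\qquad V(v)=Q(u_m[v]),\qquad G=\log V .$$

**Lemma 5.1.** *The function $\Phi$ is concave. On the cube $\|u\|\le M/4$ it is continuously differentiable, $|\Phi|\le C$, and each partial derivative is nondecreasing in every other coordinate. On the cube $\|u\|\le M/8$,*
$$|\Phi(u)-\Phi(u')|\le Cn^{-1/2}\|u-u'\|.\tag{5.4}$$

*Proof.* The vector $Z$ is uniform on the polytope $\{z_i\ge z_{i-1}-1,\ 1\le i\le n+1\}$, where $z_0=M/2$ and $z_{n+1}=M/2-1$. This set is convex and closed under $\wedge$ and $\vee$. Hence Prékopa's theorem gives concavity, and the Karlin–Rinott theorem gives $Q(u)Q(u')\le Q(u\vee u')Q(u\wedge u')$.

On the larger cube $Q\ge\Pi_n(M/2)\ge c$. The partial derivatives of $Q$ are integrals over faces of the box. They are continuous, since these faces stay away from the hyperplanes $z_1=M/2-1$ and $z_n=M/2$. The inequality above then gives monotonicity of the derivatives of $\Phi$. Finally, a concave function bounded by $C$ on the larger cube is $C/M$-Lipschitz on the smaller one. ∎

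### 5.2. Random walk in a strip

Let $p_k(x,y)$ be the density of $x+S_k$ at $y$ on the event that $x+S_i\in(0,L)$ for $1\le i<k$. Reversing the order of the increments gives
$$p_k(x,y)=p_k(L-y,L-x).\tag{5.5}$$
Put $A_k(x)=p_k(x,0)$ and $B_k(x)=p_k(x,L)$, with $A_k=B_k=0$ for $k\le0$. By the Markov property and (5.5), for $|\xi|\le M/4$,
$$\partial_i^+Q(\xi\mathbf 1)=\frac{B_i(x)A_{n+1-i}(x')}{\gamma_n},\qquad\partial_i^-Q(\xi\mathbf 1)=-\frac{A_i(x)B_{n+1-i}(x')}{\gamma_n},\tag{5.6}$$
where $x=M/2-\xi$ and $x'=M/2+\xi$.

For Brownian motion started at $y\in(0,1)$, let $h(t,y)$ be the density of the time of exit from $(0,1)$ through $0$:
$$h(t,y)=\sum_{j\in\mathbb Z}\frac{y+2j}{\sqrt{2\pi t^3}}e^{-(y+2j)^2/(2t)}=\pi\sum_{j\ge1}j\sin(\pi jy)e^{-\pi^2j^2t/2}.\tag{5.7}$$
Its Laplace transform is $\int_0^\infty e^{-\lambda^2t/2}h(t,y)\,dt=\sinh(\lambda(1-y))/\sinh\lambda$. We set $h=0$ for $t\le0$. Then $h$ is smooth, with bounded derivatives, on $\mathbb R\times[1/5,4/5]$.

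**Lemma 5.2.** *Let $N=M+1/3$. Uniformly in $k\in\mathbb Z$ and $x\in[M/4,3M/4]$,*
$$A_k(x)=\frac2{N^2}\,h\Big(\frac{k-2x/3}{N^2},\frac{x+1/3}N\Big)+O(M^{-4}),$$
$$B_k(x)=\frac1{N^2}\,h\Big(\frac{k+2(M-x)/3}{N^2},\frac{M-x}N\Big)+O(M^{-4}).$$

*Proof.* For $z=e^{i\omega}$ put $\hat A(x)=\sum_kz^kA_k(x)$ and $\hat B(x)=\sum_kz^kB_k(x)$.

Both sums are uniformly bounded. By lack of memory, $B_k(x)$ is the probability that the first exit occurs at step $k$ and is upward. Also, $A_k(x)$ is at most the probability that the walk is alive and in $[0,1)$ at step $k-1$. From $[0,1)$ it is killed within two steps with probability at least $c$, so $\sum_kA_k(x)\le C$.

*Exact formulas.* Conditioning on the first step, for $0\le x<M$ we get
$$\hat A(x)=ze^{x-1}\Big[\int_{(x-1)_+}^Le^{-y}\hat A(y)\,dy+1_{\{x<1\}}\Big],\qquad\hat B(x)=ze^{x-1}\Big[\int_{(x-1)_+}^Le^{-y}\hat B(y)\,dy+e^{-L}\Big].$$
Define $W$ by $W=0$ on $(-\infty,0)$, $W(0)=1$ and $W'(x)=W(x)-zW(x-1)$ for $x>0$. The functions $\hat A,\hat B$ satisfy the same delay equation, except that $\hat A$ has a jump $-z$ at $1$. Moreover $\hat A(M-)=0$ and $\hat B(M-)=z$. Therefore
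$$\hat B(x)=z\frac{W(x)}{W(M)},\qquad\hat A(x)=z\Big[\frac{W(x)W(M-1)}{W(M)}-W(x-1)\Big].\tag{5.8}$$

*Small frequencies.* The Laplace transform of $W$ is $1/\chi(\theta)$, where $\chi(\theta)=\theta-1+ze^{-\theta}$. For $z=1$ the only zero in $\operatorname{Re}\theta\ge0$ is the double zero at $0$, since $|1-e^{-\theta}|<|\theta|$ elsewhere in this half-plane. The zeros with $\operatorname{Re}\theta\ge-1$ are uniformly bounded.

By Rouché's theorem there are $c_0\in(0,1)$ and $\omega_0>0$ such that, for $|\omega|\le\omega_0$, the function $\chi$ has exactly two zeros in $\operatorname{Re}\theta\ge-c_0$, and $|\chi(\theta)|\ge c(1+|\theta|)$ on the line $\operatorname{Re}\theta=-c_0$.

Let $\lambda^2=-2i\omega$ with $|\arg\lambda|=\pi/4$. The two zeros are $\theta(\pm\lambda)$, where $\theta(\lambda)=\lambda-\lambda^2/3+\dots$ is the analytic solution of $-\theta-\log(1-\theta)=\lambda^2/2$. Write
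$$\theta(\pm\lambda)=\mu\pm\sigma,\qquad\pm\lambda/\theta(\pm\lambda)=e^{\nu\pm\kappa}.$$
By parity,
$$\mu=-\lambda^2/3+O(\lambda^4),\quad\sigma=\lambda+O(\lambda^3),\quad\nu=O(\lambda^2),\quad\kappa=\lambda/3+O(\lambda^3).$$

At a zero, $\chi'(\theta)=\theta$. Move the inversion contour to $\operatorname{Re}\theta=-c_0$, where $1/\chi(\theta)-1/(\theta+1)=O((1+|\theta|)^{-2})$. This gives
$$W(x)=W_0(x)+O(e^{-c_0x}),\qquad W_0(x)=2\lambda^{-1}e^{\nu+\mu x}\sinh(\sigma x+\kappa).$$
In the sector $|\arg\zeta|\le\pi/3$ we have $|\sinh\zeta|\asymp\min(1,|\zeta|)e^{\operatorname{Re}\zeta}$. Thus, for small $\omega_0$, $c\le|W_0(x)|\le C|W_0(M)|$ on $[1,M]$. We may therefore replace $W$ by $W_0$ in (5.8). Up to $O(e^{-cM})$,
$$\hat B(x)=ze^{-\mu(M-x)}\frac{\sinh(\sigma x+\kappa)}{\sinh(\sigma M+\kappa)},\qquad\hat A(x)=\frac{2z\sinh\sigma}\lambda\,e^{\nu+\mu(x-1)}\frac{\sinh(\sigma(M-x))}{\sinh(\sigma M+\kappa)}.$$

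Compare these expressions with
$$\hat B^0=e^{\lambda^2(M-x)/3}\frac{\sinh(\lambda(x+1/3))}{\sinh\lambda N},\qquad\hat A^0=2e^{-\lambda^2x/3}\frac{\sinh(\lambda(M-x))}{\sinh\lambda N}.$$
All four are $O(e^{-cM|\lambda|})$. If $M|\lambda|^3\le1$, the relative differences are $O(|\lambda|^2+M|\lambda|^3)$. Hence, for all $|\omega|\le\omega_0$,
$$|\hat A-\hat A^0|+|\hat B-\hat B^0|\le C(|\lambda|^2+M|\lambda|^3)e^{-cM|\lambda|}+Ce^{-cM}.$$
Since $|\omega|=|\lambda|^2/2$, the integral of this bound in $\omega$ is $O(M^{-4})$.

*Other frequencies.* Let $\omega_0\le|\omega|\le\pi$. Let $Y$ be $\hat A$ or $\hat B$ on $(0,L)$ and zero elsewhere, and put $j_0=\lfloor M\rfloor$. The walk from $x$ leaves $(1,L)$ within $2j_0$ steps with probability $O(e^{-cM})$. Therefore
$$Y(x)=z^j\,\mathbf EY(x+S_j)+O(e^{-cM}),\qquad j\le2j_0.$$
Average over $j=j_0+l$ with weights $\binom{j_0}l2^{-j_0}$. The resulting kernel is the $j_0$-th convolution power of $(z\varphi_1+z^2\varphi_2)/2$. The latter function has $\mathbb L_1$-norm at most $1-c$, since $\varphi_1$ and $\varphi_2$ overlap. So $Y(x)=O(e^{-cM})$.

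The integrals of $|\hat A^0|$ and $|\hat B^0|$ over $|\omega|>\omega_0$ are exponentially small too. Finally, $\hat A^0$ and $\hat B^0$ are the Fourier transforms, in the real variable $k$, of the stated main terms. Fourier inversion completes the proof. ∎

**Lemma 5.3.** *For $x,y\in[0,L]$ and $k\ge1$, with $C$ independent of $L$,*
$$p_k(x,L-y)+p_k(L-y,x)\le\frac{C(1+y)}k,\qquad\int_0^L(1+y)^2p_k(0,y)\,dy\le C\sqrt k.$$
*There is $\eta_0>0$ such that $p_k(L,L)\ge ck^{-3/2}$ for $k\le\eta_0n$.*

*Proof.* For a walk started at distance $y$ from a boundary, apply (5.1) to the first $\lfloor k/2\rfloor$ steps and $\varphi_j\le Cj^{-1/2}$ to the others. With (5.5) this gives the first bound.

Let $\zeta=\min\{j\ge1:S_j\le0\}$. The integral is at most $\mathbf E(1+S_{k\wedge\zeta})^2=1+\mathbf E(k\wedge\zeta)$, which is $O(\sqrt k)$ by (5.1).

Given $S_k=0$, exactly one cyclic shift of the increments makes $S_1,\dots,S_{k-1}$ negative, and these shifts preserve the range. Hence
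$$p_k(L,L)=k^{-1}\varphi_k(0)\,\mathbf P\big(\max_{j\le k}S_j-\min_{j\le k}S_j<L\ \big|\ S_k=0\big).$$
Given $S_k=0$, the variables $(S_j+j)/k$, $j<k$, are uniform order statistics. By the DKW inequality the last probability exceeds $1/2$ if $k/L^2$ is small. Also $\varphi_k(0)\asymp k^{-1/2}$. ∎

### 5.3. Shifted bands

Put $\tau=n/N^2$. Then $\tau=(4nd^2)^{-1}+O(n^{-1/2})\asymp1$.

**Lemma 5.4.** *For $M\in[2nd,2nd+1]$ we have $\Pi_n'(M)=q_n+O(1/n)$.*

*Proof.* By (5.6) and Lemma 5.2,
$$\Pi_n'(M)=\frac1{\gamma_n}\sum_iA_i\big(\tfrac M2\big)B_{n+1-i}\big(\tfrac M2\big)=\frac2{\gamma_nN^2}\int_0^\tau h\big(t,\tfrac12\big)h\big(\tau-t,\tfrac12\big)\,dt+O(1/n).$$
The convolution has Laplace transform $(2\cosh(\lambda/2))^{-2}=\sum_{j\ge1}(-1)^{j-1}je^{-j\lambda}$. It therefore equals $(2\pi\tau^3)^{-1/2}\sum_{j\ge1}(-1)^{j-1}j^2e^{-j^2/(2\tau)}$. Now use $\mathcal K'(x)=8x\sum_{j\ge1}(-1)^{j-1}j^2e^{-2j^2x^2}$. ∎

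As $t\to0$, the term $j=0$ dominates the first series in (5.7) and its derivatives, uniformly in $y\in[1/5,4/5]$. So $\partial_y\log h\sim-y/t$ and $\partial_t\log h\sim y^2/(2t^2)$. The second series gives
$$\partial_yh(t,\tfrac12)=-\frac d{dt}\mathcal K(\pi\sqrt t)<0.$$
By compactness there is a constant $y_*\in(0,1/16]$ such that, for $0<t\le\tau$ and $|y-1/2|\le y_*$,
$$\partial_yh\le-ch,\qquad|\partial_th|+|\partial_yh|\le Ct^{-2}h,\qquad0<h\le Ct^4.\tag{5.9}$$

Put $R=y_*M$, $t_k=(k-M/2)/N^2$ and
$$H(t,y,\varepsilon)=h\big(t-\varepsilon(1-4y),\tfrac12+y-\varepsilon\big)\,h\big(\tau-t+\varepsilon(1-4y),\tfrac12+y+\varepsilon\big).$$
By (5.6), for $1\le k\le n+m$,
$$\gamma_n\,\partial_kV(\xi\mathbf 1)=B_{k-m}(x)A_{n+1+m-k}(x')-A_k(x)B_{n+1-k}(x').\tag{5.10}$$
Substitute Lemma 5.2 and use $m=M+O(1)$. For $|\xi|\le R$, with $y=\xi/N$ and $\varepsilon=1/(6N)$, we obtain
$$\partial_kV(\xi\mathbf 1)=\frac2{\gamma_nN^4}\Big[H(t_k,y,\varepsilon)-H(t_k,-y,-\varepsilon)+O(n^{-1})\Big].\tag{5.11}$$
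The factor before the bracket has order $n^{-3/2}$.

Expand to first order in $\varepsilon$; the remainder is uniformly $O(1/n)$. If $t_k\notin(0,\tau)$, the terms of orders zero and one vanish. Otherwise put $\omega_k=t_k(\tau-t_k)$. By (5.9), at $t=t_k$ and $\varepsilon=0$ we have $\partial_yH\le-cH$, $|\partial_\varepsilon H|\le C\omega_k^{-2}H$ and $H\le C\omega_k^4$. Consequently
$$\operatorname{sgn}(\xi)\,\partial_kG(\xi\mathbf 1)\le n^{-2}H(t_k,-|y|,0)\big(-c|\xi|+C\omega_k^{-2}\big)+Cn^{-5/2},\tag{5.12}$$
where the first term is absent if $t_k\notin(0,\tau)$.

### 5.4. Arbitrary bands

**Proposition 5.1.** *Fix $C_0>0$ and $e_0\in(0,1/2)$. If $\|v\|\le C_0\sqrt n$ and $e_0n\le k_0\le(1-e_0)n$, then*
$$G(v)-G(0)\le Cn^{-1}-c\,n^{-3/2}|v_{k_0}|^3.$$

*Proof.* By concavity, $G(v)-G(0)\le\lambda^{-1}(G(\lambda v)-G(0))$ for $0<\lambda\le1$. So we may assume $\|v\|\le R$. Let $\mathcal B$ be the set of integers in $[e_0n/2,(1-e_0/2)n]$.

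*Step 1. Decomposition by levels.* For $\|u\|\le R$, integrate the derivative of $\xi\mapsto\Phi(u\wedge\xi\mathbf 1)$ over $[-R,R]$, and subtract the same formula for $u=0$. We get
$$\Phi(u)-\Phi(0)=\mathcal D(u)-\mathcal E(u),\tag{5.13}$$
where
$$\mathcal D(u)=\sum_{i,\pm}\int_0^{u_i^\pm}\partial_i^\pm\Phi(\xi\mathbf 1)\,d\xi,\qquad\mathcal E(u)=\sum_{i,\pm}\int_{-R}^{u_i^\pm}\mathcal E_i^\pm(\xi)\,d\xi,$$
$$\mathcal E_i^\pm(\xi)=\partial_i^\pm\Phi(\xi\mathbf 1)-\partial_i^\pm\Phi(u\wedge\xi\mathbf 1).$$
By Lemma 5.1, $\mathcal E_i^\pm(\xi)\ge0$ for $\xi<u_i^\pm$.

*Step 2. The term $\mathcal D$.* From now on $u=u_m[v]$, so that $\mathcal D(u)=\sum_k\int_0^{v_k}\partial_kG(\xi\mathbf 1)\,d\xi$.

Split the term $-c|\xi|$ in (5.12) into two halves. Since $H\le C\omega_k^4$, the integral in $\xi$ of $H\cdot(-c|\xi|/2+C\omega_k^{-2})_+$ is bounded by a constant. For the other half use $H\ge c$ when $k\in\mathcal B$. The remainder in (5.12) contributes $O(n\cdot R\cdot n^{-5/2})=O(1/n)$. Hence
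$$\mathcal D(u_m[v])\le Cn^{-1}-cn^{-2}\sum_{k\in\mathcal B}v_k^2.\tag{5.14}$$

Put $D=|v_{k_0}|$. If $D\le n^{1/6}$, the proposition follows already. Otherwise it suffices to prove
$$\mathcal E(u)+n^{-2}\sum_{k\in\mathcal B}v_k^2\ge cn^{-3/2}D^3.\tag{5.15}$$
The reflection $U_i\mapsto1-U_{n+1-i}$ shows that $V$ is invariant under $v_k\mapsto-v_{n+m+1-k}$. We may therefore assume $v_{k_0}=-D$. The range of $k_0$ changes by $O(\sqrt n)$, which is harmless. Thus $u_{i_0}^+=-D$ for $i_0=k_0-m$.

*Step 3. Lower bounds for $\mathcal E_i^+$.* Let $i\in\mathcal B$, and let $J\subset\mathcal B$ consist of indices smaller than $i$. Suppose that $|\xi|\le R$, $0<b\le R$ and
$$u_i^+>\xi,\qquad u_j^+\le\xi-b\quad(j\in J).\tag{5.16}$$
Let $u^b$ be obtained from $\xi\mathbf 1$ by lowering the upper coordinates in $J$ by $b$. Put
$$\psi(b)=\partial_i^+Q(u^b)/\partial_i^+Q(\xi\mathbf 1).$$
By Lemma 5.1, $\partial_i^+\Phi(u\wedge\xi\mathbf 1)\le\partial_i^+\Phi(u^b)$. By (5.6) and Lemma 5.2, $\partial_i^+\Phi(\xi\mathbf 1)\asymp n^{-3/2}$. Using (5.4) for $Q(\xi\mathbf 1)/Q(u^b)$, we get
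$$\mathcal E_i^+(\xi)\ge cn^{-3/2}\big(1-e^{C_1b/\sqrt n}\psi(b)\big)_+.\tag{5.17}$$

Consider the walk from $x=M/2-\xi$, conditioned to stay in $(0,L)$ before time $i$ and to be at $L$ at time $i$. Then $\psi(b)$ is the probability that it is below $L-b$ at all times in $J$. By Lemma 5.2, $B_j(x)\asymp1/n$ for $j\in\mathcal B$.

If $J=\{j\}$, then (5.5) and Lemma 5.3 give
$$\psi(b)=\int_b^L\frac{p_j(x,L-y)\,p_{i-j}(0,y)}{B_i(x)}\,dy\le C\int_b^L(1+y)p_{i-j}(0,y)\,dy\le\frac{C\sqrt{i-j}}b.\tag{5.18}$$

For general $J$ the function $\psi$ is log-concave by Prékopa's theorem, and $\psi(0)=1$. Hence
$$\log\psi(b)\le b\,\psi'(0+)=-b\sum_{j\in J}\frac{B_j(x)\,p_{i-j}(L,L)}{B_i(x)}.$$
Suppose $|J|\ge\nu/2$ and $i-j\le4\nu\le\eta_0n$ for all $j\in J$. By Lemma 5.3 the right side is at most $-c_1b\nu^{-1/2}$. Fix $\eta\le\min(\eta_0/4,e_0/8)$ so small that $c_1\eta^{-1/2}\ge2C_1$. For $\nu\le\eta n$, (5.17) yields
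$$\mathcal E_i^+(\xi)\ge cn^{-3/2}\min(1,b\nu^{-1/2}).\tag{5.19}$$

*Step 4. Dyadic blocks.* Put $\nu_l=2^l\lfloor\eta_1D^2\rfloor$ and $I_l=\{i:\nu_l\le i-i_0<2\nu_l\}$. Since $D\le R\le C\sqrt n$, we can choose the constant $\eta_1$ so small that $\nu_0\le\eta n$. By (5.18) we can also ensure that the bracket in (5.17) is at least $1/2$ for $J=\{i_0\}$, $i\in I_0$ and $b=D/4$.

Let $l^*$ be the last index with $\nu_l\le\eta n$. For $i\in I_l$, $l\le l^*$, both $i$ and $i+m$ lie in $\mathcal B$. Let $\mu_l$ be a median of the numbers $u_i^+$, $i\in I_l$. There are three cases.

(a) $\mu_0\ge-D/2$. Then (5.16) holds with $J=\{i_0\}$ and $b=D/4$, for all $\xi\in(-3D/4,-D/2)$ and at least half of the indices $i\in I_0$. So $\mathcal E(u)\ge cn^{-3/2}D\nu_0\ge cn^{-3/2}D^3$.

(b) $\mu_{l^*}\le-D/4$. Since $\nu_{l^*}>\eta n/2$, we have $n^{-2}\sum_{\mathcal B}v_k^2\ge cD^2/n\ge cn^{-3/2}D^3$.

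(c) Otherwise $\mu_{l^*}-\mu_0>D/4$. Since $\sum_{l\ge0}2^{-l/4}/30<1/4$, there is $l<l^*$ such that
$$\mu_{l+1}-\mu_l\ge2b,\qquad b=2^{-l/4}D/60.$$
Take $J=\{j\in I_l:u_j^+\le\mu_l\}$. Then (5.16) holds for all $\xi\in(\mu_l+b,\mu_l+2b)$ and at least half of the indices $i\in I_{l+1}$. Also $b\nu_l^{-1/2}\le C$. By (5.19) with $\nu=\nu_l$,
$$\mathcal E(u)\ge cn^{-3/2}b^2\nu_l^{1/2}\ge cn^{-3/2}D^3.$$
This proves (5.15). ∎

**Proposition 5.2.** *Let $m=\bar m$ and $M=m+1$. There is a nondecreasing sequence $v$, with $-1\le v_k\le0$, such that $V(v)\ge V(0)+c/n$.*

*Proof.* Put $\varrho(t)=(\partial_t+\partial_y)\log h(t,\tfrac12)$. For $0<t<\tau$,
$$\partial_\varepsilon H(t,0,0)=H(t,0,0)\big(\varrho(\tau-t)-\varrho(t)\big),$$
and $\varrho(t)\to+\infty$ as $t\to0$. Fix $t^*>0$ such that the last bracket is at most $-1$ on $(0,t^*]$. For $0<\kappa\le1$ put
$$v_k'=\kappa(t_k-t^*),\qquad v=v'\wedge0.$$
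The constants below do not depend on $\kappa$. By (5.11),
$$\partial_kV(0)=O(n^{-2}),\qquad\sum_kv_k\,\partial_kG(0)\ge c\kappa n^{-1}-Cn^{-3/2}.\tag{5.20}$$

Let $\mathcal A(z)=z+\kappa(\tau z-t^*)/n$. The event defining $V(v')$ says that all the variables $n\mathcal A^{-1}(U_i)-i+M/2$ lie in $(0,L)$. These variables form our walk, started at $x$ and conditioned to be at $L-x'$ at time $n+1$, with $x,x'=M/2+O(\kappa)$.

We have $\mathcal A'=1+O(1/n)$ and $\varphi_{n+1}(O(1))=\gamma_n(1+O(1/n))$. So $\gamma_n\partial_kV(v')$ equals the right side of (5.10) with these $x,x'$, up to a factor $1+O(1/n)$. Lemma 5.2, (5.4) and the first part of (5.20) now give
$$\partial_kG(v')=\partial_kG(0)+O(\kappa n^{-2}+n^{-5/2}).$$

If $v_k<0$, then $v_k=v_k'$. Since $v\le v'$, Lemma 5.1 gives $\partial_kG(v)\le\partial_kG(v')$ for these $k$. By concavity,
$$G(v)-G(0)\ge\sum_kv_k\,\partial_kG(v)\ge\sum_kv_k\,\partial_kG(v')\ge\frac{c\kappa-C\kappa^2}n-Cn^{-3/2}.$$
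It remains to take $\kappa$ to be a small constant. ∎

### 5.5. Proof of Theorems 3.1–3.3

Take $m=\bar m$ and $M=m+1=\lceil2nd\rceil$.

*Upper bounds.* By the DKW inequality, $\beta(K_n,F)\le(1-\alpha)/2$ if $\sqrt n\,T(F)$ exceeds a sufficiently large constant. Such $F$ satisfy all the stated upper bounds. We therefore assume that $\sqrt n\,T(F)$ is bounded.

Extend $F$ by $F(x)=x$ outside $[0,1]$ and put
$$v_k=nF(x_k)-k+M/2=n(F(x_k)-x_k)+M/2-nd.\tag{5.21}$$
By (5.2), $F(y_i-)\le F(x_{i+m})$. Hence (5.3) gives $\beta(K_n,F)\le V(v)$. Since $\|v\|\le C\sqrt n$, Proposition 5.1 gives $\beta(K_n,F)\le\Pi_n(M)+C/n$.

If $F\in\Upsilon_n(a)$, there is $x\in[e_1,e_2]$ with $n|F(x)-x|>a\sqrt n$. By monotonicity of $F$, one of the two grid points $x_{k_0}$ adjacent to $x$ has $|v_{k_0}|\ge a\sqrt n-2$. Proposition 5.1 then gives
$$\beta(K_n,F)\le\Pi_n(M)\exp(C/n-ca^3),$$
which implies the upper bound in Theorem 3.2.

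*Lower bounds.* Suppose that the sequence $z_k=(v_k+k-M/2)/n$ is nondecreasing. Then
$$V(v)=\mathbf P(z_i<U_i<z_{i+m},\ 1\le i\le n).$$
Let $\bar z_k$ be the point of $[0,1]$ nearest to $z_k$. At the grid points inside $(0,1)$ set $F(x_k)=\bar z_k$ and $F(y_i)=\bar z_{i+m}$. Set $F(0)=0$, $F(1)=1$ and interpolate linearly. By (5.2) this is an absolutely continuous c.d.f. By (5.3), $\beta(K_n,F)\ge V(v)$.

Start with $v$ from Proposition 5.2. Choose $x_{k_0}$ nearest to $(e_1+e_2)/2$, and put $i_0=k_0-m$, $D=a\sqrt n+2$ and $z^*=(k_0-M/2-D)/n$. Replace $z_k$ by $\min(z_k,z^*)$ for $k\le k_0$. The new sequence is still nondecreasing. Let $\tilde v$ and $\tilde F$ be the corresponding vector and c.d.f. Then $n(x_{k_0}-\tilde F(x_{k_0}))\ge D$, so $\tilde F\in\Upsilon_n(a)$.

The replacement weakens the lower constraints. All the new upper constraints follow from the single inequality $U_{i_0}<z^*$. Therefore
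$$V(v)-V(\tilde v)\le\mathbf P\big(-1<Z_i<L\text{ for all }i,\ Z_{i_0}\ge L-D\big).$$
By Lemma 5.3 for a strip of width $L+1$, this is at most
$$C\gamma_n^{-1}n^{-2}\int_0^D(1+y)^2\,dy\le C(a^3+n^{-3/2}).$$
Hence $\beta(K_n,\tilde F)\ge\Pi_n(M)+c/n-Ca^3$. This proves Theorem 3.2. The case $a=0$ completes the first statement of Theorem 3.1.

By Lemma 5.4,
$$\Pi_n(\lceil2nd\rceil)-(1-\alpha(K_n))=\delta\,(q_n+O(1/n)).$$
This gives the rest of Theorem 3.1. With Theorem 3.2 it also gives
$$c\epsilon_n-Ca^3\le\Delta(K_n,\Upsilon_n(a))\le C\epsilon_n-ca^3,\qquad\epsilon_n=\delta n^{-1/2}+n^{-1}.$$
The bias is thus positive when $a$ is a small multiple of $\epsilon_n^{1/3}$ and negative when $a$ is a large multiple. So $\mathcal R_n\asymp n^{-1/2}\epsilon_n^{1/3}$, which is Theorem 3.3. ∎

### 5.6. Proof of Theorems 4.1 and 4.2

In the upper bounds we again assume that $\sqrt n\,T(F)$ is bounded, and define $v$ by (5.21).

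*Proof of Theorem 4.1.* Extend $F$ by $F(x)=x$. Its derivative lies between $(1-\rho)_+$ and $1+\rho$. By (5.2),
$$F(y_i)\le F(x_{i+\bar m})-\frac{(1-\rho)_+\delta}n,\qquad F(y_i)\le F(x_{i+\bar m-1})+\frac{(1+\rho)(1-\delta)}n.$$
Take $M=2nd+w$. If $w=\min(1,\rho)\delta$, use the first inequality and $m=\bar m$. Otherwise use the second and $m=\bar m-1$. In both cases $\beta(K_n,F)\le V(v)$, and Proposition 5.1 gives $V(v)\le\Pi_n(M)+C/n$.

For the lower bound we may assume $\delta>0$. Let $g=\pm w/(2n)$ on the sets $\pm d+\mathbb Z/n$, and let $g$ be linear between these points. This function is odd and $1/n$-periodic, with slopes $w/(1-\delta)$ and $-w/\delta$. So $F_0+g\in\Psi(\rho)$, and Proposition 4.1 gives $\beta(K_n,F_0+g)=\Pi_n(2nd+w)$. The last statement of the theorem follows from Lemma 5.4. ∎

*Proof of Theorem 4.2.* For the lower bound take $f(x)=\pm\rho\cos(2\pi nx)$ with $\rho=P_0n^{-s}/(2\pi)$. For one of the signs, Proposition 4.1 gives
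$$\beta(K_n,F)=\Pi_n\big(2nd+\pi^{-1}\rho\sin\pi\delta\big).$$
Now apply Lemma 5.4.

For the upper bound extend $f$ continuously by constants outside $[0,1]$. Since $\int_0^1f=0$, we have $|f|\le P_0$, and so $|v_{k+1}-v_k|\le P_0$. Put $w=P_0\delta(1-\delta)n^{-s}$ and $M=2nd+w$. By (5.2) and the Hölder condition,
$$F(y_i)\le\delta F(x_{i+\bar m-1})+(1-\delta)F(x_{i+\bar m})+w/n.$$
Hence $\beta(K_n,F)\le Q(u)$, where $u=\delta\,u_{\bar m-1}[v]+(1-\delta)\,u_{\bar m}[v]$.

By concavity it suffices to bound $\Phi(u)-\Phi(0)$ when $\|v\|\le R$. By (5.4), (5.6) and Lemma 5.2, $\partial_i^+\Phi(\xi\mathbf 1)$ changes by $O(n^{-2})$ when $\xi$ changes by at most $P_0$. Therefore
$$\mathcal D(u)\le\delta\,\mathcal D(u_{\bar m-1}[v])+(1-\delta)\,\mathcal D(u_{\bar m}[v])+C/n.$$
By (5.13) and (5.14), $\Phi(u)-\Phi(0)\le C/n$. Thus $\beta(K_n,F)\le\Pi_n(2nd+w)+C/n$, and Lemma 5.4 completes the proof. ∎
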